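# The Critical Hölder Exponent for Adjoint Matching on Infinite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint matching trains a diffusion sampler by seeking a critical point of a regression loss, and relies on the guarantee that this point is the optimal control. The Functional Adjoint Sampler (Park et al., 2025) gives that guarantee on Hilbert spaces for smooth terminal costs. We determine how far the smoothness can be lowered for the on-policy loss. The reference is that sampler's heat equation with noise covariance $(-\Delta)^{-s}$, and the costs are bounded with bounded Cameron–Martin gradient. In this class the critical Hölder exponent is $1/(1+s)$. Above it, the optimal control is the only critical point, and the matching residual bounds the sampling error uniformly in the resolution. Below it, every smooth bounded cost on finitely many modes has an arbitrarily small Hölder perturbation with a continuum of critical points. On any prescribed finite set of modes, one of them samples a prescribed smooth Gibbs law, unrelated to the target, to any accuracy. The endpoint exponent is left open.

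## 1 Introduction

Sampling from a Gibbs measure can be posed as a stochastic optimal control (SOC) problem (Föllmer, 1985; Tzen and Raginsky, 2019). Adjoint Matching (AM; Domingo-Enrich et al., 2025) replaces this problem by a regression on trajectories of the current control. A critical point of the regression solves the first-order equations of the stochastic maximum principle. In $\mathbb R^d$, under standard regularity, these equations identify the optimal control even for non-convex costs.

Park, Lee and Liu (2025) carry the method to function spaces with the Functional Adjoint Sampler (FAS). Their proposition "Adjoint Matching in $\mathcal H$" states that the critical point is again optimal. They assume a twice Fréchet differentiable cost with bounded second derivative, and a classical solution of the Hamilton–Jacobi–Bellman (HJB) equation.

The loss itself needs much less. Its regression target involves only derivatives along the Cameron–Martin space, and bounded derivatives of this kind give uniqueness in every Galerkin truncation. One might expect uniqueness to survive in the limit.

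In this paper we show that it does not, and we locate the exponent at which it fails. The cause is the unbounded generator of FAS, under which ever higher modes are decided ever closer to the terminal time. A bias can pass from each mode to a lower one, and so reach the lowest modes from infinity.

Our contributions, for bounded costs with bounded Cameron–Martin gradient, are as follows.

- For Hölder exponents above $\gamma_*=1/(1+s)$, we prove uniqueness of the critical point and a resolution-independent error bound (Theorem 3.1).
- For every exponent below $\gamma_*$, we construct costs with a continuum of critical points. On the low modes, both the target and the wrong law can be prescribed approximately (Theorem 3.2).
- Below $\gamma_*$, we show that no such error bound holds even for smooth finite-dimensional costs, and that the optimal control can be unstable under exact AM updates (Corollaries 3.3 and 3.4).

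**Notation.** $\mathcal H$ is a real separable Hilbert space with norm $\|\cdot\|$ and orthonormal basis $(\phi_j)$. Controls and gradients are written as sequences, with $\ell^2$ norm $|\cdot|$. The projection onto the first $m$ modes is $\Pi_m$. A function is *smooth cylindrical* if it depends on finitely many modes and is bounded together with each of its derivatives. We write $\|g\|_\gamma=\sup|g|+\sup_{x\ne y}|g(x)-g(y)|/\|x-y\|^\gamma$. The bounded-Lipschitz and total variation distances are $d_{\rm BL}$ and $\mathrm{TV}\in[0,1]$.

## 2 Preliminaries

**Reference dynamics.** The following assumption holds throughout.

**Assumption 2.1.** $\mathcal A\phi_j=-\lambda_j\phi_j$, with $0<\lambda_1\le\lambda_2\le\cdots$ and $\sup_j\lambda_{j+1}/\lambda_j<\infty$. The covariance $Q=(-\mathcal A)^{-s}$, $s>0$, has finite trace. The schedule $\sigma_t$ is measurable and lies between two positive constants on $[0,T]$.

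By Weyl's law this covers the Dirichlet Laplacian with $s>d/2$ used by FAS, with either of its noise schedules. A *control* is a progressive process $\alpha$ with $\mathbb E\int_0^T|\alpha_t|^2dt<\infty$, on any filtered space carrying a cylindrical Wiener process $W$. It drives
$$dX_t=(\mathcal AX_t+\sigma_tQ^{1/2}\alpha_t)\,dt+\sigma_tQ^{1/2}dW_t,\qquad X_0=x_0.$$
Feedback controls are understood through weak solutions, that is, through their path measures. For $\alpha=0$, the path measure is $\mathbb P$ and the terminal law is a Gaussian $\nu_T$ with covariance $Q_T$.

**Whitened coordinates.** Let $M_t=e^{(T-t)\mathcal A}X_t$, which determines $X_t$ and equals $X_T$ at $t=T$. Let $\rho_j^2$ be the eigenvalues of $Q_T$, and set
$$z_j(x)=\frac{\langle x-M_0,\phi_j\rangle}{\rho_j},\qquad e_j(t)=\frac{\sigma_t\lambda_j^{-s/2}e^{-\lambda_j(T-t)}}{\rho_j},\qquad r_j(t)=\int_t^Te_j^2 .$$
Then $r_j(0)=1$ and $z_j(M_t)=\int_0^te_j\,(dW^j+\alpha^j dr)$. Write $\Sigma_t=\operatorname{diag}(e_j(t))$ and $\tau=T-t$. Direct integration gives, with constants depending only on the reference,
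$$\rho_j^2\asymp\lambda_j^{-1-s},\qquad e_j^2\asymp\lambda_je^{-2\lambda_j\tau},\qquad r_j\asymp\min(1,\lambda_j\tau),\qquad e_j^2\le \frac{e_j^2}{r_j}\le \frac C\tau.\tag{1}$$
Thus mode $j$ is decided at distance about $1/\lambda_j$ from the terminal time.

**Costs.** Put $\nabla_j=\rho_j\partial_{\phi_j}$, so that $\nabla g=Q_T^{1/2}Dg$ wherever $g$ is Fréchet differentiable. A cost $g$ is *regular* if it is bounded and continuous, each $\nabla_jg$ exists and is continuous, and $L(g):=\sup|\nabla g|<\infty$.

The SOC problem minimizes $\mathbb E[\frac12\int|\alpha_t|^2dt+g(X_T)]$. Its optimizer samples $d\pi_g\propto e^{-g}d\nu_T$. In FAS, $g$ is the energy plus a Gaussian correction term.

**Adjoint matching.** With trajectories held fixed, the on-policy loss is
$$\tfrac12\,\mathbb E\int_0^T|\alpha(t,X_t)+\Sigma_t\nabla g(X_T)|^2dt .$$
Since $\int_0^T|\Sigma_t\nabla g|^2dt=|\nabla g|^2$, regular costs have bounded regression targets. Define the *residual*
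$$\mathcal R_g(\alpha)=\mathbb E\int_0^T|\alpha_t+\Sigma_tv_t|^2dt,\qquad v_t=\mathbb E[\nabla g(X_T)\mid\mathcal F_t].\tag{2}$$
For a feedback control with Markov state, this is the squared norm of the functional gradient of the loss. We call $\alpha$ *critical* if $\mathcal R_g(\alpha)=0$. This is also the forward–backward system of the maximum principle.

## 3 Critical Points of Functional Adjoint Matching

Set $\gamma_*=1/(1+s)$. All proofs are in Appendix A.

### 3.1 Uniqueness Above the Threshold

**Theorem 3.1 (Uniqueness and error bound).** *Let $\gamma_*<\gamma\le1$, and let $g$ be regular with $\|g\|_\gamma<\infty$. Then the optimal feedback is the only critical control. Moreover, every control satisfies*
$$d_{\rm BL}\big(\operatorname{Law}(X_T),\pi_g\big)\le C\,\mathcal R_g(\alpha)^{1/5},$$
*where $C$ depends only on $\gamma$, the reference, and upper bounds for $\|g\|_\gamma$ and $L(g)$.*

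The same constant serves all truncations $g\circ\Pi_K$. A regular cost on finitely many modes is Lipschitz, so its critical point is always unique.

### 3.2 Spurious Critical Points Below the Threshold

**Theorem 3.2 (Prescribed wrong laws).** *Let $0<\gamma<\gamma_*$, $\varepsilon>0$ and $m\ge1$. Let $g_0$ and $h$ be smooth cylindrical functions of the first $m$ modes. There is a regular cost $g$ with the following properties.*

1. *$\|g-g_0\|_\gamma\le\varepsilon$ and $L(g)\le L(g_0)+6\max\{1,L(h)\}$.*
2. *$g$ is Fréchet $C^\infty$ on an open set of full $\nu_T$-measure.*
3. *There are pairwise distinct critical Markov controls $\alpha^\beta$, $\beta\in[0,1]$, such that under $\alpha^\beta$*
$$\mathrm{TV}\big(\operatorname{Law}(\Pi_mX_T),\ (\Pi_m)_\#\pi_{g_0+\beta h}\big)\le\varepsilon .$$

The density of $\pi_g$ with respect to $\pi_{g_0}$ lies between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$, while $h$ is arbitrary. A critical control can therefore be at total variation distance as close to one from its target as we like.

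**Idea of the construction.** Add to the cost a term of the form $\omega^{-1}\sin(\omega\xi)\operatorname{sgn}(\xi')$, where $\xi'$ is a mode decided after $\xi$. The term is tiny, but its $\xi$-derivative has size one. If the control pushes $\xi'$ towards the sign of $\cos(\omega\xi)$, this derivative has a nonzero mean, and AM answers by pushing $\xi$.

A similar term involving a still later mode produces the push on $\xi'$, and so on without end. Independent coin flips stop the chain almost surely, which keeps the gradient bounded.

The sign of $\cos(\omega\xi)$ is known only within time of order $\omega^{-2}$ of $T$. So $\xi'$ needs an eigenvalue of order $\omega^2$, and its spread in $\mathcal H$ is of order $\omega^{-(1+s)}$. The cost must change by $\omega^{-1}$ over that distance, which gives the exponent $\gamma_*$.

### 3.3 Consequences for Numerical Computation

The first corollary uses only smooth costs, each of which has a unique critical point.

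**Corollary 3.3 (No resolution-independent error bound).** *There is $c>0$, depending only on the reference, with the following property. For $0<\gamma<\gamma_*$ and $\varepsilon>0$, there are smooth cylindrical costs $g_N$ and controls $\alpha_N$, each acting on finitely many modes, such that*
$$\|g_N\|_\gamma\le\varepsilon,\quad L(g_N)\le6,\quad \mathcal R_{g_N}(\alpha_N)\to0,\quad d_{\rm BL}\big(\operatorname{Law}(X_T^{\alpha_N}),\pi_{g_N}\big)\ge c .$$

The *exact AM update* replaces a feedback $\alpha$ by $-\Sigma_t\mathbb E^\alpha[\nabla g(X_T)\mid X_t]$.

**Corollary 3.4 (Instability).** *For $0<\gamma<\gamma_*$ and $\varepsilon>0$, there is a regular $g$ with $\|g\|_\gamma\le\varepsilon$ and $L(g)\le6$ such that the following holds for all $K$ and $\delta>0$. Some feedback agrees with the optimal one in the first $K$ modes, and in all modes before time $T-\delta$. Yet all but finitely many of its exact AM iterates have terminal laws at total variation distance at least $1/3$ from $\pi_g$.*

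## 4 Related Works

**Adjoint matching.** Domingo-Enrich et al. (2025) prove uniqueness of the critical point in finite dimensions, and Havens et al. (2025) apply the method to sampling. Domingo-Enrich and Han (2026) treat general dynamics, assuming a classical cost-to-go and uniqueness for the HJB equation. The closest result to ours is the Hilbert-space guarantee of Park et al. (2025). Our counterexample lies outside its hypotheses and limits how far they can be relaxed.

**Forward–backward systems.** Non-degenerate noise gives uniqueness for finite-dimensional Markovian systems with regular data (Ma et al., 1994; Delarue, 2002). Our proof of Theorem 3.1 follows their idea of comparing with a decoupling field. It uses Gaussian smoothing estimates of the kind found in Da Prato and Zabczyk (2002). Carmona and Delarue (2013) obtain non-uniqueness through mean-field interaction, which is absent here. The stationarity equation also underlies the variational approach to Euclidean fields (Barashkov and Gubinelli, 2021; Gubinelli and Meyer, 2024).

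**Oscillatory constructions.** Producing a mean effect from small, fast oscillations is the idea of convex integration (Nash, 1954; De Lellis and Székelyhidi, 2013). Passing information through infinitely many time intervals recalls Tsirelson (1975). Coiculescu and Palasek (2025) use a cascade from infinitely high frequencies for the Navier–Stokes equations. We borrow these general ideas but none of their results. We know of no earlier Hölder threshold for the sufficiency of the maximum principle.

## 5 Conclusion

For regular costs, on-policy adjoint matching with the FAS reference identifies the target above the Hölder exponent $1/(1+s)$. Below it, the method can be stationary at essentially any smooth law on the low modes.

We have not decided the endpoint $\gamma=\gamma_*$. We do not treat unbounded costs, or the bridge-resampled loss used in the FAS implementation. Our costs are designed examples, and we make no claim that molecular energies behave this way.

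## A Proofs and Derivations

### A.1 Preliminary

We use two standard consequences of Girsanov's theorem. First, a Borel feedback $\alpha'$ that is bounded on $[0,t]$ has a unique weak solution there, and this solution is Markov. Second, for any control $\alpha$, the laws of $M|_{[0,t]}$ under $\alpha$ and $\alpha'$ satisfy
$$\mathrm{KL}\le\tfrac12\,\mathbb E\int_0^t|\alpha_r-\alpha'(r,M_r)|^2dr.\tag{3}$$

Let $\zeta_j$ be independent standard normals. Define
$$P_tf(x)=\mathbb Ef\Big(x+\sum_j\rho_j\sqrt{r_j(t)}\,\zeta_j\phi_j\Big),\qquad V_t=-\log P_te^{-g}.$$
For finitely supported $b$, put $\nabla_b=\sum b_j\nabla_j$ and $\tilde b_j=b_j/\sqrt{r_j(t)}$. Gaussian integration by parts gives
$$\nabla_bP_tf(x)=\mathbb E\big[f(x+\cdots)\langle\tilde b,\zeta\rangle\big].\tag{4}$$

**Lemma A.1 (Hessian bounds).** *For regular $g$, we have $\|\nabla^2V_t\,\Sigma_t\|_{\rm op}\le C\tau^{-1/2}$. If also $\|g\|_\gamma<\infty$ for some $\gamma\in(0,1]$, and $\vartheta=\gamma(1+s)$, then*
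$$\|\nabla^2V_t\,\Sigma_t^2\|_{\rm op}\le C\tau^{-\frac12-\frac1{1+\vartheta}} .$$

*Proof.* Let $F=e^{-g}$, which is bounded above and away from zero. We claim that
$$|\nabla_c\nabla_bV_t|\le C|c|\,|\tilde b|,\qquad |\nabla_c\nabla_bV_t|\le C|\tilde c|\,|\tilde b|^{1-\gamma}\|Q_T^{1/2}b\|^\gamma.\tag{5}$$
It suffices to prove these bounds for $\nabla_c\nabla_bP_tF$ and for $(\nabla_cP_tF)(\nabla_bP_tF)$. The first bound follows from (4) and $|\nabla_cF|\le C|c|$.

For the second, write $\zeta=N\tilde b/|\tilde b|+\zeta^\perp$, with $N$ a standard normal independent of $\zeta^\perp$. In (4) we may subtract the value of $F$ at $N=0$. Hölder continuity then gives
$$|\nabla_bP_tF|\le C|\tilde b|\big(\|Q_T^{1/2}b\|/|\tilde b|\big)^\gamma .$$
This handles the product, since $|c|\le|\tilde c|$. For the second derivative, factor $P_t$ into two convolutions with half the covariance. Apply the last estimate to the inner one and (4) to the outer one. This proves (5).

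The first assertion of the lemma follows from (5) and (1). For the second, let $b=\Sigma_t^2b'$ with $|b'|\le1$, and split $b$ at an eigenvalue level $\mu$. By (1):

- the part with $\lambda_j\le\mu$ has $|\tilde b|\le C\sqrt{\mu/\tau}$;
- the part with $\lambda_j>\mu$ has $|\tilde b|\le C/\tau$ and $\|Q_T^{1/2}b\|\le C\mu^{-(1+s)/2}/\tau$.

Also $|\tilde c|\le C\tau^{-1/2}|c|$. Applying the two bounds of (5) to the two parts gives
$$\|\nabla^2V_t\Sigma_t^2\|_{\rm op}\le C\big(\mu^{1/2}\tau^{-1/2}+\tau^{-3/2}\mu^{-\vartheta/2}\big).$$
Take $\mu=\tau^{-2/(1+\vartheta)}$. ∎

**Lemma A.2 (Gradient of the value function).** *Let $g$ be regular and $\alpha$ any control. Put $w_t=\nabla V_t(M_t)$ and $H_t=\nabla^2V_t(M_t)\Sigma_t$. Then $|w_t|\le L(g)$, and $w_t\to\nabla g(X_T)$ coordinatewise as $t\uparrow T$. On $[0,T)$, coordinatewise,*
$$dw_t=H_t\big(dW_t+(\alpha_t+\Sigma_tw_t)\,dt\big).\tag{6}$$
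*The optimal feedback $-\Sigma_t\nabla V_t$ is critical and has terminal law $\pi_g$.*

*Proof.* The bound and the limit follow from $\nabla V_t=P_t(e^{-g}\nabla g)/P_te^{-g}$. For smooth cylindrical $f$, Itô's formula gives
$$dP_tf(M_t)=\langle\Sigma_t\nabla P_tf(M_t),\,dW_t+\alpha_tdt\rangle .$$
By (4) and (1), $|\Sigma_t\nabla P_tf|\le C\tau^{-1/2}(P_tf^2)^{1/2}$. The identity therefore extends to bounded continuous $f$ by bounded pointwise approximation. Apply it to $e^{-g}\nabla_jg$ and to $e^{-g}$. Itô's quotient rule gives (6).

Under $\mathbb P$, the identity shows that $P_te^{-g}(M_t)/P_0e^{-g}(M_0)$ is the Girsanov density of the feedback $-\Sigma_t\nabla V_t$. Its path law is thus proportional to $e^{-g(X_T)}\mathbb P$, the classical optimizer (Föllmer, 1985). Under this feedback (6) has no drift, so $w_t=\mathbb E[\nabla g(X_T)\mid\mathcal F_t]$. ∎

### A.2 Proof of Theorem 3.1

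Write $L=L(g)$ and $\mathcal R=\mathcal R_g(\alpha)$. We may assume $\mathcal R\le1$. With $v$ from (2), let $u=v-w$ and $\varrho=\alpha+\Sigma v$. Then $|u|\le2L$, and (6) becomes
$$dw=H\,dW+H\varrho\,dt-H\Sigma u\,dt .$$
Since $\vartheta>1$, Lemma A.1 bounds $\|H_t\Sigma_t\|_{\rm op}$ by a deterministic integrable function $k(t)$.

For $t<T$, the quantity $S=\mathbb E\int_0^t\|\Pi_nH\|_{\rm HS}^2$ is finite by Lemma A.1. Itô's formula for $|\Pi_nw|^2$ gives
$$S\le L^2+2L\sqrt{S\mathcal R}+4L^2\int_0^Tk .$$
So $S\le C$, uniformly in $n$ and $t$. Consequently $\mathbb E\int_0^T|H\varrho|\,dt\le C\sqrt{\mathcal R}$.

Since $v_t=\mathbb E[w_T\mid\mathcal F_t]$,
$$u_t=\mathbb E\Big[\int_t^T(H\varrho-H\Sigma u)\,dr\ \Big|\ \mathcal F_t\Big].$$
Gronwall's inequality yields $\sup_t\mathbb E|u_t|\le C\sqrt{\mathcal R}$. If $\mathcal R=0$, then $u=0$ and $\alpha=-\Sigma w$, which proves uniqueness.

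Otherwise take $\tau_0=T\mathcal R$. By (3) and (1), the entropy relative to the optimal law on $[0,T-\tau_0]$ is at most
$$\tfrac12\,\mathbb E\int_0^{T-\tau_0}|\varrho-\Sigma u|^2dt\le\mathcal R+C\sqrt{\mathcal R}\,\log(1/\mathcal R).$$
Both $\alpha$ and the optimal control satisfy $\mathbb E\int|\alpha|^2\le2+2L^2$. As $Q$ has finite trace, $\mathbb E\|M_T-M_{T-\tau_0}\|\le C\sqrt{\tau_0}$ under both. Pinsker's inequality now gives
$$d_{\rm BL}\le C\mathcal R^{1/4}\big(1+\log(1/\mathcal R)\big)^{1/2}\le C\mathcal R^{1/5}.\qquad∎$$

### A.3 Proof of Theorem 3.2

#### Step 1: Fields and tolerances

Put $L=L(g_0)+6\max\{1,L(h)\}$. A *field* is a Borel map $v(t,x)=(v^j(t,x))_j$ with $|v^j|\le L$ for every $j$.

By (1) and the trace condition, the feedback $-\Sigma_tv(t,M_t)$ is bounded on each $[0,t]$ with $t<T$. Its weak solution extends continuously to $T$, because the drift moves mode $j$ by at most $L\rho_j$. Denote its law by $\mathbb P^v$. It is equivalent to $\mathbb P$ on each $\mathcal F_t$ with $t<T$. In this section, $\mathbb E$ without a superscript refers to $\mathbb P$. By Doob's inequality,
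$$\mathbb E^v\sup_{r\ge t}|z_j(M_r)-z_j(M_t)|\le(2+L)\sqrt{r_j(t)}\le C\sqrt{\lambda_j(T-t)}.\tag{7}$$

Let $\psi(\theta)=\mathbb E\operatorname{sgn}(N+\theta)$ for a standard normal $N$, and let $a=4/\psi(1)<5.9$. The map $\frac a4\psi$ is an increasing, 2-Lipschitz bijection of $[0,1]$. For $\beta\in[0,1]$ we can therefore define $\theta_k\in[0,1]$ by
$$\theta_0=\beta,\qquad\theta_k=\tfrac a4\psi(\theta_{k+1}).\tag{8}$$

The symbol $\lesssim_k$ hides a constant that depends only on $k,m,g_0,h$ and the reference. These constants do not depend on $\beta$ or on any parameter chosen below. So we can fix in advance numbers $C_k\ge1$ that exceed those appearing in Step 4, and choose tolerances with
$$\epsilon_1\le\min\{\varepsilon/2,\,1/100\},\qquad\epsilon_{k+1}\le\epsilon_k/8,\qquad C_k\epsilon_{k+1}^{1/8}\le\epsilon_k\quad(k\ge1).\tag{9}$$
Step 6 will require $\epsilon_1$ to be small. Set $\eta_k=\epsilon_{k+2}$ for $k\ge0$.

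We use the following functions on $\mathbb R$.

- $\chi_k$ is smooth with values in $[0,1]$. It equals $0$ on $(-\infty,0]$ and $1$ on $[\eta_k,\infty)$.
- $\mathrm{sg}_k(u)=\chi_k(u)-\chi_k(-u)$ is a smoothed sign.
- $\mathrm{sq}_k(u)=\chi_k(u)\chi_k(1-u)$ on $[0,1]$, extended by $\mathrm{sq}_k(u+1)=-\mathrm{sq}_k(u)$. It equals $(-1)^{\lfloor u\rfloor}$ when $\operatorname{dist}(u,\mathbb Z)\ge\eta_k$.
- $S_k(u)=\int_0^u\mathrm{sq}_k$, which takes values in $[0,1]$.

#### Step 2: The cost

Stage $k\ge1$ will consist of a *carrier* $\xi_k=z_{i_k}$ and a *coin* $y_k=z_{j_k}$. They are decided during $I_k=[t_{k-1},t_k']$ and $I_k'=[t_k',t_k]$ respectively. Let $J_k=\{1,\dots,m\}\cup\{i_l,j_l:l\le k\}$ and $J=\bigcup_kJ_k$.

Given frequencies $\omega_k\ge1$ and shifts $p_k$, define the phases
$$\varphi_0=\omega_0h+p_0,\qquad\varphi_k=\omega_k\xi_k+p_k\quad(k\ge1).$$
Define $G_k=\omega_k^{-1}S_k(\varphi_k)F_k$, where
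$$F_0=\tfrac a2\,\mathrm{sg}_1(\xi_1)\,\chi_1(-y_1),$$
$$F_k=-a\,\mathrm{sq}_{k-1}(\varphi_{k-1})\,\mathrm{sg}_{k+1}(\xi_{k+1})\,\chi_{k+1}(-y_{k+1})\prod_{l=1}^k\chi_{k+1}(y_l)\quad(k\ge1).$$

We choose the parameters inductively, starting from $t_0'=0$. Suppose $J_k$ and $t_k'$ are fixed. Below, $K_k$ denotes constants that may depend on earlier choices but not on $\omega_k$ or $p_k$.

*The time $t_k$.* By (1) and (7), there is $\kappa_k\in(0,\eta_k]$ such that the following holds for every $\omega_k\ge1$. The time $t_k=T-\kappa_k\omega_k^{-2}$ exceeds $t_k'$. For $j\in J_k$, we have $\lambda_j(T-t_k)\le1$ and $r_j(t_k)\le\eta_k^2/2$. For every field,
$$(1+L(h))\,\omega_k\sum_{j\in J_k}\mathbb E^v\sup_{t\ge t_k}|z_j(M_t)-z_j(M_{t_k})|\le\eta_k^2.\tag{10}$$

*The next two modes.* Take $R_k\ge2$ large, depending only on $\eta_{k+1}$ and the reference. Let $i_{k+1}$ be the first index whose eigenvalue exceeds $R_k/(T-t_k)$. Put $t'_{k+1}=T-1/(R_k\lambda_{i_{k+1}})$. Let $j_{k+1}$ be the first index whose eigenvalue exceeds $R_k/(T-t'_{k+1})$.

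These modes are new. Since $\lambda_{j+1}/\lambda_j$ is bounded, $\lambda_{j_{k+1}}\le K_k\omega_k^2$. By (1), large $R_k$ and the choice of $\kappa_{k+1}$ ensure that, for every $l\ge1$,
$$\int_{[0,T]\setminus I_l}e_{i_l}^2\le\eta_l^2,\qquad\int_{[0,T]\setminus I'_l}e_{j_l}^2\le\eta_l^2.\tag{11}$$

*The frequency.* We have $|F_k|\le a$ and $|\nabla F_k|\le K_k$. Hence
$$\nabla G_k=\mathrm{sq}_k(\varphi_k)F_k\,\frac{\nabla\varphi_k}{\omega_k}+\mathrm{rem}_k,\qquad|\mathrm{rem}_k|\le K_k/\omega_k.\tag{12}$$
The main term is supported on the modes $J_k$, and the remainder on $J_{k+1}$. So the Lipschitz constant of $G_k$ on $\mathcal H$ is at most
$$K_k\big(1+\omega_k^{-1}\lambda_{j_{k+1}}^{(1+s)/2}\big)\le K_k\omega_k^s .$$
Interpolating with $|G_k|\le a/\omega_k$ gives
$$\|G_k\|_\gamma\le K_k\,\omega_k^{-1+\gamma(1+s)}.$$
The exponent is negative because $\gamma<\gamma_*$. Fix $\omega_k$ so large that $\|G_k\|_\gamma\le\eta_k$ and $|\mathrm{rem}_k|\le\eta_k$.

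*The shift.* By averaging over $[0,1)$, choose $p_k$ with
$$\mathbb P\big(\operatorname{dist}(\varphi_k(M_{t_k}),\mathbb Z)\le2\eta_k\big)\le4\eta_k.\tag{13}$$

This completes the induction. Set
$$g=g_0+\sum_{k\ge0}G_k .$$
Then $\|g-g_0\|_\gamma\le2\eta_0\le\varepsilon$. Each series $\sum_k\nabla_jG_k$ converges uniformly, by (12).

The function $F_k$ vanishes unless $y_1,\dots,y_k>0>y_{k+1}$. So at most one main term in (12) is nonzero at any point, and $g$ is regular with $L(g)\le L$. On the open, full-measure set $\bigcup_l\{y_l<0\}$, the sum is locally finite. This proves assertions 1 and 2.

The term $G_l$ involves no mode of a stage beyond $l+1$. Therefore, for $k\ge1$,
$$|\nabla_{j_k}g|\le2\eta_{k-1},\qquad|\nabla_{i_k}g-\mathrm{sq}_k(\varphi_k)F_k|\le2\eta_{k-1},\tag{14}$$
and also
$$|\Pi_m\nabla g-\nabla g_0-\mathrm{sq}_0(\varphi_0)F_0\nabla h|\le2\eta_0.\tag{15}$$

#### Step 3: A set of biased fields

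From now on, fields vanish outside $J$. Define the update
$$(\Psi v)(t,x)=\mathbb E^v[\nabla g(X_T)\mid M_t=x].$$
It is again a field. By the Markov property it also gives the conditional expectation given $\mathcal F_t$.

Define the $\mathcal F_{t_k}$-measurable variables
$$b_k=(-1)^{\lfloor\varphi_k(M_{t_k})\rfloor},\qquad A_k=\prod_{l=1}^k\mathbf 1\{y_l(M_{t_k})>0\},\qquad A_0=1 .$$
For $k\ge1$, let
$$\Delta_k(v)=\int_{I_k}e_{i_k}^2\,\big|v^{i_k}(t,M_t)+\theta_kb_{k-1}A_{k-1}\big|\,dt\ \le\ L+1 .$$
Let $\mathcal K_\beta$ be the convex set of fields that satisfy, for all $k\ge1$, the *coin bound* $|v^{j_k}|\le2\eta_{k-1}$ and the condition
$$\mathbb E\,\Delta_k(v)\le\epsilon_k.\tag{$B_k$}$$

By (11), the control of any field has $\int_0^{t_k}|\alpha|^2\le L^2(m+2k+1)$. Girsanov's theorem and Cauchy–Schwarz give, for $\mathcal F_{t_k}$-measurable $0\le Y\le1$,
$$\mathbb E^vY\lesssim_k(\mathbb EY)^{1/2},\qquad\mathbb EY\lesssim_k(\mathbb E^vY)^{1/2}.\tag{16}$$

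Let $\mathcal G_k$ be the event on which both of the following hold. For $k=0$, only $\varphi_0$ is involved.

- At time $t_k$, the numbers $\operatorname{dist}(\varphi_k,\mathbb Z),|\xi_k|,|y_1|,\dots,|y_k|$ all exceed $2\eta_k$.
- After $t_k$, none of $\varphi_k,\xi_k,y_1,\dots,y_k$ moves by more than $\eta_k$.

Under $\mathbb P$, the coordinates $\xi_k$ and $y_l$ at time $t_k$ are centered Gaussians with variance at least $1/2$. So (10), (13) and (16) give
$$\mathbb P^v(\mathcal G_k^c)\lesssim_k\eta_k^{1/2}\quad\text{for every field.}\tag{17}$$

#### Step 4: The set is nonempty and invariant

Consider the field $\bar v$ whose only nonzero coordinates are
$$\bar v^{i_k}(t,x)=-\theta_k\,\mathrm{sq}_{k-1}(\varphi_{k-1}(x))\prod_{l<k}\mathbf 1\{y_l(x)>0\}.$$
On $\mathcal G_{k-1}$ we have $\Delta_k(\bar v)=0$. Hence $\mathbb E\Delta_k(\bar v)\lesssim_k\epsilon_{k+1}^{1/2}$, and $\bar v\in\mathcal K_\beta$ by (9).

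**Lemma A.3 (Propagation of the bias).** *Let $k\ge1$. If $v$ satisfies all coin bounds and $(B_{k+1})$, then $\Psi v$ satisfies all coin bounds and $(B_k)$.*

*Proof.* The coin bounds for $\Psi v$ follow from (14).

Let $W$ be the driving Wiener process under $\mathbb P^v$. Let $N_l$ and $N_l'$ be the integrals $\int_{I_l}e_{i_l}dW^{i_l}$ and $\int_{I'_l}e_{j_l}dW^{j_l}$, normalized to have variance one. Each is a standard normal, independent of the past at the start of its interval.

Recall that $z_j(M_t)=\int_0^te_j\,dW^j-\int_0^te_j^2v^jdr$. From (11) and the coin bound,
$$\mathbb E^v|y_l(M_{t_l})-N_l'|\le4\eta_{l-1}.$$
If $(B_l)$ holds, then (11) and (16) give
$$\mathbb E^v\big|\xi_l(M_{t_l})-N_l-\theta_lb_{l-1}A_{l-1}\big|\le2\eta_l+(L+1)\eta_l^2+\mathbb E^v\Delta_l(v)\lesssim_l\epsilon_l^{1/2}.$$

Suppose two variables are within $\delta$ in $L^1$, and one has density at most $1/2$. Then their signs differ with probability at most $2\sqrt\delta$. We conclude that
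$$\begin{aligned}\mathbb P^v\big(\operatorname{sgn}y_l(M_{t_l})\ne\operatorname{sgn}N_l'\big)&\le4\epsilon_{l+1}^{1/2},\\ \mathbb P^v\big(\operatorname{sgn}\xi_l(M_{t_l})\ne\operatorname{sgn}(N_l+\theta_lb_{l-1}A_{l-1})\big)&\lesssim_l\epsilon_l^{1/4}\quad\text{under }(B_l).\end{aligned}\tag{18}$$

On $\mathcal G_{k-1}\cap\mathcal G_k\cap\mathcal G_{k+1}$, we have $A_k=A_{k-1}\mathbf 1\{y_k(M_{t_k})>0\}$. On the same event, the value of $\mathrm{sq}_k(\varphi_k)F_k$ at $X_T$ is
$$-a\,b_{k-1}A_k\,b_k\operatorname{sgn}\big(\xi_{k+1}(M_{t_{k+1}})\big)\,\mathbf 1\{y_{k+1}(M_{t_{k+1}})<0\}.$$
This is nonzero only when $A_k=1$. Define
$$\Theta_k=b_k\operatorname{sgn}(N_{k+1}+\theta_{k+1}b_k)\,\mathbf 1\{N'_{k+1}<0\},\qquad \Gamma_k=-a\,b_{k-1}A_{k-1}\mathbf 1\{N_k'>0\}\,\Theta_k .$$
Combining (14), (17) and (18) yields
$$\mathbb E^v|\nabla_{i_k}g(X_T)-\Gamma_k|\lesssim_k\epsilon_{k+1}^{1/4}.$$

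For either value of $b_k$, (8) gives
$$\mathbb E^v[\Theta_k\mid\mathcal F_{t_k}]=\tfrac12\psi(\theta_{k+1})=2\theta_k/a.\tag{19}$$
Averaging over $N_k'$, we obtain $\mathbb E^v[\Gamma_k\mid\mathcal F_t]=-\theta_kb_{k-1}A_{k-1}$ for all $t\in I_k$. Hence $\mathbb E^v\Delta_k(\Psi v)\lesssim_k\epsilon_{k+1}^{1/4}$. By (16) and (9),
$$\mathbb E\Delta_k(\Psi v)\le C_k\epsilon_{k+1}^{1/8}\le\epsilon_k.\qquad∎$$

In particular, $\Psi$ maps $\mathcal K_\beta$ into itself.

#### Step 5: A fixed point

Identify fields that agree $dt\otimes\mathbb P$-almost everywhere along $M$, and use the Hilbert norm
$$\Big(\sum_j2^{-j}\,\mathbb E\int_0^T|v^j(t,M_t)|^2dt\Big)^{1/2}.$$
The set $\mathcal K_\beta$ is closed. Since fields are bounded, it suffices to check continuity and compactness of $\Psi$ for one coordinate $j$, on an interval that ends before $T$.

*Continuity.* Let $v_n\to v$ and $t<t'<T$. The Girsanov densities on $\mathcal F_{t'}$ converge in probability, hence in $L^1(\mathbb P)$ by Scheffé's lemma. By Bayes' formula, $\mathbb E^{v_n}[\nabla_jg(M_{t'})\mid\mathcal F_t]$ converges in probability to the corresponding expression for $v$.

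The function $\nabla_jg$ is a uniform limit of smooth cylindrical functions. So (7) shows that $\nabla_jg(M_{t'})\to\nabla_jg(M_T)$ in $L^1(\mathbb P^v)$ as $t'\uparrow T$, uniformly over fields. After conditioning on $\mathcal F_t$, (16) transfers this error to $\mathbb P$. Continuity follows by bounded convergence.

*Compactness.* Fix $T'<T$ and a mesh $\delta$. For $(l+2)\delta\le T'$, let
$$Y=\mathbb E^v[\nabla_jg(X_T)\mid\mathcal F_{(l+2)\delta}].$$
This is a function of $M_{(l+2)\delta}$ bounded by $L$. Controls are uniformly bounded on $[0,T']$. So for $t\in[l\delta,(l+1)\delta]$, Girsanov's theorem gives
$$\big|(\Psi v)^j(t,M_t)-\mathbb E[\mathsf KY\mid\mathcal F_t]\big|\le C(T')\sqrt\delta,\qquad \mathsf KY:=\mathbb E[Y\mid\mathcal F_{(l+1)\delta}].$$

On square-integrable functions of $M_{(l+2)\delta}$, the operator $\mathsf K$ is diagonal in the Hermite bases. Its singular values are the products $\prod_ic_i^{n_i}$, where
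$$c_i^2=\int_0^{(l+1)\delta}e_i^2\Big/\int_0^{(l+2)\delta}e_i^2<1 .$$
By (1), $c_i\to0$, so $\mathsf K$ is compact. The range of $\Psi$ thus lies arbitrarily close to totally bounded sets, and is itself totally bounded.

Schauder's theorem gives $v\in\mathcal K_\beta$ with $\Psi v=v$. Put $\alpha^\beta=-\Sigma v$. Jensen's inequality gives
$$\mathbb E^v\int_0^T|\alpha^\beta|^2dt\le\mathbb E^v|\nabla g(X_T)|^2\le L^2 .$$
So $\alpha^\beta$ is a control, and it is Markov and critical.

#### Step 6: The law of the low modes

Let $v$ be this fixed point, and put $g^\beta=g_0+\beta h$. By (15), (17), (18) and (10), the vector $\Pi_m\nabla g(X_T)-\nabla g^\beta(X_T)$ is within $\lesssim_0\epsilon_1^{1/4}$ in $L^1(\mathbb P^v)$ of
$$\big(\tfrac a2\Theta_0-\beta\big)\nabla h(M_{t_0}).$$
Here $\Theta_0$ is defined as in Lemma A.3. Identity (19) also holds for $k=0$, so this vector has conditional mean zero given $\mathcal F_{t_0}$. Therefore
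$$d_t:=\mathbb E^v[\Pi_m\nabla g(X_T)-\nabla g^\beta(X_T)\mid\mathcal F_t]$$
satisfies $\mathbb E^v|d_t|\lesssim_0\epsilon_1^{1/4}$ for $t\le t_0$. On the remaining interval, whose length is at most $\eta_0$, we have $|d_t|\le2L$.

Apply Lemma A.2 with the cost $g^\beta$ and the control $\alpha^\beta$. Now $w$ and $H$ involve only the first $m$ modes, and $\|H\Sigma\|_{\rm op}\lesssim_01$. With $u=\Pi_mv-w$, equation (6) gives
$$u_t=d_t-\mathbb E^v\Big[\int_t^TH\Sigma u\,dr\ \Big|\ \mathcal F_t\Big].$$
By Gronwall's inequality, $\int_0^T\mathbb E^v|u_t|\,dt\lesssim_0\epsilon_1^{1/4}$.

Apply (3) to the first $m$ modes, comparing with the optimal feedback of $g^\beta$. Since $u$ is bounded, Pinsker's inequality gives
$$\mathrm{TV}\big(\operatorname{Law}(\Pi_mX_T),(\Pi_m)_\#\pi_{g^\beta}\big)\lesssim_0\epsilon_1^{1/8}.$$
We choose $\epsilon_1$ at the outset so that this is at most $\varepsilon$.

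#### Step 7: The controls are distinct

Suppose $v\in\mathcal K_\beta\cap\mathcal K_{\beta'}$. By (8), $|\theta_k(\beta)-\theta_k(\beta')|\ge2^{-k}|\beta-\beta'|$. Also $\mathbb EA_{k-1}=2^{1-k}$ and $\int_{I_k}e_{i_k}^2\ge1/2$. The two conditions $(B_k)$ then imply
$$4^{-k}|\beta-\beta'|\le2\epsilon_k\le2\cdot8^{-k}$$
for all $k$. Hence $\beta=\beta'$. This completes the proof of Theorem 3.2. ∎

### A.4 Proofs of Corollaries 3.3 and 3.4

Use the construction above with $m=1$, $g_0=0$, $h=\sin z_1$ and $\beta=1$. Then $L=6$ and every $\theta_k$ equals $1$. We may take $\varepsilon$ and $\epsilon_1$ as small as we wish.

*Corollary 3.3.* Let $g_N=\sum_{k\le N}G_k$, which obeys the stated norm bounds. By (12) and the disjoint supports, $\nabla g_N\to\nabla g$ in $\ell^2$, pointwise and boundedly. Since $\alpha^1$ is critical for $g$,
$$\mathcal R_{g_N}(\alpha^1)\le\mathbb E^{v}|\nabla g_N(X_T)-\nabla g(X_T)|^2\to0 .$$

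Let $\Pi$ project onto finitely many modes, including all those on which $g_N$ depends. Let $\alpha_N$ be the optional projection of $\Pi\alpha^1$ onto the filtration of $\Pi X$, and leave the other modes uncontrolled and independent. By the innovation theorem, $\alpha_N$ produces the same law of $\Pi X$. By Jensen's inequality, its residual is no larger.

The test function $\sin z_1$ has mean zero under $\nu_T$ and a strictly negative mean under $\pi_h$. The law of the first mode is within $\varepsilon$ of that under $\pi_h$, and $\mathrm{TV}(\pi_{g_N},\nu_T)\le e^{2\varepsilon}-1$. For small $\varepsilon$, this gives the lower bound $c$. ∎

*Corollary 3.4.* The optimal field $\nabla V_t=P_t(e^{-g}\nabla g)/P_te^{-g}$ satisfies the coin bounds, by (14). Choose $N$ with $i_N>K$ and $t_{N-1}>T-\delta$. For each $k\ge N$, replace coordinate $i_k$ of this field on $I_k$ by $\bar v^{i_k}$.

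The resulting field $v^0$ satisfies $(B_k)$ for all $k\ge N$. By Lemma A.3, $\Psi^nv^0\in\mathcal K_1$ for every $n\ge N-1$.

Let $f=\mathrm{sq}_0(\varphi_0)\operatorname{sgn}\xi_1$, so that $|f|\le1$. For $v\in\mathcal K_1$, (17) and (18) give
$$|\mathbb E^vf(X_T)-\psi(1)|\lesssim_0\epsilon_1^{1/4}.$$
Under $\nu_T$ the mean of $f$ is zero, and $\mathrm{TV}(\pi_g,\nu_T)\le e^{2\varepsilon}-1$. Since $\psi(1)/2>0.34$, the terminal law of each of these iterates is at total variation distance at least $1/3$ from $\pi_g$, once $\varepsilon$ and $\epsilon_1$ are small. ∎
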